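# Convergence of Datalog over Semilattices and Non-Commutative Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a commutative semiring, if all one-variable recursions converge in a bounded number of steps, then every datalog° program converges in a number of steps linear in the number $N$ of ground IDB atoms. For programs with interpreted functions or several value spaces, the only general bound has been exponential. We prove a polynomial bound that uses no semiring law. Consider any collection of monotone functions on meet-semilattices with least elements that is closed under composition and contains the constants and the meets with constants. If every one-variable recursion in the collection converges in $q\ge1$ steps, then every system of $N$ recursions converges in $8^{q-1}N^{q(q+1)/2}$ steps. The exponent cannot be lowered below $q-1$. For linear systems no meets are needed: over every $p$-stable semiring, commutative or not, the iteration of $x=Ax+b$ converges in $2^{2p+1}N$ steps. Here, in contrast to the commutative case, no bound is polynomial in both $p$ and $N$.

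## 1 Introduction

A datalog program terminates in polynomially many rounds because each round before the last derives a new fact. This argument is lost when facts carry values, such as costs, counts or abstract program states, since one value may be improved many times. A language that combines recursion with aggregation needs another reason for its programs to terminate quickly.

Abo Khamis, Ngo, Pichler, Suciu and Wang [1] introduced such a language, datalog°, and found that its convergence is governed by recursions in a single variable. Over a commutative semiring, a uniform bound for one variable implies a bound for $N$ variables. Their bound is exponential in $N$, and they asked whether it can be made polynomial. They also asked whether their convergence results survive the extensions that a practical language requires, among them multiple value spaces and interpreted functions between these spaces.

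The first question has since been answered for commutative semirings. Im, Moseley, Ngo and Pruhs [7, 8] obtained polynomial bounds, and Frisk et al. [4] obtained a linear one. Their proofs expand an iterate into a sum over derivation trees, which requires distributivity, and then rearrange the trees, which requires commutativity. When either law fails, the best general bound we know of is still the exponential one of [1].

Our first contribution is a polynomial bound for arbitrary monotone functions. Besides a uniform bound for one variable, we assume only that the language can *truncate* a value, that is, take its meet with a constant. For such a language there are just two possibilities. Either its one-variable recursions can be arbitrarily slow, or all its programs converge in polynomially many steps. We also show that the degree of the polynomial must grow with the one-variable bound.

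Our second contribution concerns linear programs, where distributivity can take the place of truncation. We show that convergence in $O(N)$ steps holds over every $p$-stable semiring, without commutativity. Commutativity does matter for the dependence on $p$, which we prove to be superpolynomial in general.

### 1.1 Overview of the Results

Grounding a program over a finite key domain gives a system of equations
$$x_i=f_i(x_1,\dots,x_N),\qquad i\in[N],$$
with one variable for each ground IDB atom. The naïve algorithm starts from $\bot$ and applies all the $f_i$ simultaneously until nothing changes.

As in [1, Sec. 3], we describe the functions available in a language by a *c-clone*: a set of monotone functions that contains the projections and constants and is closed under composition. We call the c-clone *$q$-stable* if each of its one-variable recursions converges in $q$ steps. We say that it *has truncations* if it contains all the maps $x\mapsto x\wedge c$.

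**Example 1.1.** Suppose that an edge $(Y,X)$ opens at time $R(Y,X)$ and takes time $E(Y,X)$ to cross. The earliest arrival times, given start times $S$, are computed by
$$T(X)\ \text{:-}\ \min\Big(S(X),\ \min_Y\big(\max(T(Y),R(Y,X))+E(Y,X)\big)\Big).$$
The body is not a tropical polynomial, because it uses $\max$. The tropical order is the reverse of the numerical one, so $\max$ is its meet, and $\max(T(Y),R(Y,X))$ is a truncation.

**Theorem 1.2.** *Let $\mathcal C$ be a $q$-stable c-clone with truncations, where $q\ge1$. Every system of $N$ equations over $\mathcal C$ converges in at most $8^{q-1}N^{q(q+1)/2}$ steps.*

The previous bound under these hypotheses was $q+q^2+\dots+q^N$ [1, Theorem 3.4]. The value spaces may differ from one variable to another and may have infinite height. Stability is required of the whole c-clone, truncations included, so the theorem does not subsume the results on commutative semirings.

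**Theorem 1.3.** *Let $q,m\ge2$ and $N\ge m\lceil (q-1)\log_2 m\rceil$. There are a $q$-stable c-clone with truncations over $N$ finite chains and a system of $N$ equations over it that needs $m^{q-1}$ steps.*

For fixed $q$ this gives $\Omega((N/\log N)^{q-1})$ steps. Thus the linear rate of [4] does not extend to interpreted functions.

For an element $a$ of a semiring, write $a^{\le p}=1+a+\dots+a^p$. The semiring is *$p$-stable* if $a^{\le p}=a^{\le p+1}$ for all $a$. The *stability index* of a square matrix $A$ is the least $t$ with $A^{\le t}=A^{\le t+1}$.

**Theorem 1.4.** *The following hold for semirings that are not assumed to be commutative.*

1. *Every $N\times N$ matrix over a $p$-stable semiring has stability index less than $2^{2p+1}N$.*
2. *For each fixed $N\ge2$, as $p\to\infty$, there are finite idempotent $p$-stable semirings with $N\times N$ matrices of stability index at least $p^{N-o(1)}$.*

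We prove the first part more generally for additive functions between several value spaces (Theorem 4.1).

### 1.2 Paper organization

Sec. 2 contains the definitions. Sec. 3 proves Theorems 1.2 and 1.3. Sec. 4 treats linear programs, with the lower bound deferred to Appendix A. Sec. 5 discusses related work, and Sec. 6 lists open problems.

## 2 Clones and Programs

A *value space* is a poset $(L,\sqsubseteq)$ with a least element $\bot$. Products are ordered componentwise. For a monotone function $\gamma:L\to L$, we write $\gamma^{(n)}$ for its $n$-th iterate. The sequence $\gamma^{(n)}(\bot)$ is increasing. The function is *$q$-stable* if $\gamma^{(q)}(\bot)=\gamma^{(q+1)}(\bot)$, in which case this element is its least fixpoint.

**Definition 2.1.** Fix a family of value spaces. A *c-clone* $\mathcal C$ is a set of monotone functions, each from a finite product of these spaces to one of them, that contains all projections and constants and is closed under composition.

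- $\mathcal C$ is *$q$-stable* if, for every space $L$ in the family, every member of $\mathcal C$ of type $L\to L$ is $q$-stable.
- $\mathcal C$ *has truncations* if every space $L$ in the family has binary meets and $\mathcal C$ contains $x\mapsto x\wedge c$ for every $c\in L$.

A *system of $N$ equations over $\mathcal C$* is a tuple $F=(f_1,\dots,f_N)$ of members $f_i:L_1\times\dots\times L_N\to L_i$ of $\mathcal C$. The spaces $L_i$ need not be distinct. The system *converges in $t$ steps* if $F$ is $t$-stable.

A *datalog° program over $\mathcal C$* assigns a value space to each predicate. Its rule bodies are built from atoms by functions in $\mathcal C$ and by aggregates whose binary operation is in $\mathcal C$. Keys range over the active domain and the constants of the program, so we exclude functions that create new keys. Grounding, as in [1, Sec. 4.3], turns EDB atoms into constants and aggregates into finite compositions. The result is a system over $\mathcal C$. For a fixed program, $N$ is polynomial in the size of the active domain. Throughout the paper we count iterations, and do not consider the cost of an operation on values.

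**Example 2.2.** Truncations are often present already. This is so when multiplication is the meet, as in a distributive lattice, whatever monotone functions are added to the language. It is also so for greatest fixpoints over an idempotent semiring with a top element. These are least fixpoints for the reverse of the natural order, and the meet in that order is the semiring's addition.

## 3 Convergence in Clones with Truncations

Fix a $q$-stable c-clone $\mathcal C$ with truncations and a system $F=(f_1,\dots,f_N)$ over it. Let $J^{(n)}=F^{(n)}(\bot)$.

We will construct expressions that recompute $J^{(n)}$ for every $n$ at once. At first an expression may look up components of $J^{(n)}$. We remove these lookups one variable at a time, until we reach an expression of polynomial height that has none.

### 3.1 Exact Terms

A *term of sort $z\in[N]$* is one of the following:

- the leaf $\bot$;
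- the leaf $h_z$, called a *hint*;
- $f_z(t_1,\dots,t_N)$, where each $t_x$ is a term of sort $x$.

The *depth* of a node is its distance from the root, and the *height* of a term is the largest depth of a leaf. The value of a term of sort $z$ *at stage $n$* is defined by
$$[\![\bot]\!]_n=\bot,\qquad [\![h_z]\!]_n=J^{(n)}_z,\qquad [\![f_z(t_1,\dots,t_N)]\!]_n=f_z\big([\![t_1]\!]_n,\dots,[\![t_N]\!]_n\big)\wedge J^{(n)}_z .$$
In every case this value is at most $J^{(n)}_z$.

**Definition 3.1.** A term $t$ of sort $z$ is *exact* if $[\![t]\!]_n=J^{(n)}_z$ for all $n\ge0$.

Hints are exact. When a sort $y$ is understood, $g[t]$ denotes the result of replacing every leaf $h_y$ of $g$ by $t$.

**Lemma 3.2.** *The following operations produce exact terms.*

1. *(Substitution) In an exact term, replace some hints by exact terms of the same sorts.*
2. *(Pruning) In an exact term, replace some subterms by the hints of the same sorts.*
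3. *(Unrolling) Given $g=f_y(t_1,\dots,t_N)$ with all $t_z$ exact, form $g[g[\cdots g[\bot]\cdots]]$ with $q$ copies of $g$.*

*Proof.* Substitution changes no value. Pruning can only increase the value of the term, since a subterm of sort $z$ has value at most $J^{(n)}_z$. The value of an exact term is already the largest possible.

For unrolling, fix $n$. Let $\gamma(u)$ be the value of $g$ at stage $n$ when $h_y$ is read as $u\in L_y$. The function $\gamma$ is composed of the $f_z$, constants and truncations, so it belongs to $\mathcal C$.

Let $m<n$ and $u=J^{(m)}_y$. In the evaluation of $\gamma(u)$, every hint and every truncation constant is at least what it is at stage $m$. Therefore each $t_z$ evaluates to at least $J^{(m)}_z$, and
$$\gamma\big(J^{(m)}_y\big)\ \sqsupseteq\ f_y\big(J^{(m)}\big)\wedge J^{(n)}_y\ =\ J^{(m+1)}_y .$$
By induction on $m$ we get $\gamma^{(n)}(\bot)\sqsupseteq J^{(n)}_y$. Since $\gamma$ is $q$-stable, $\gamma^{(q)}(\bot)\sqsupseteq\gamma^{(n)}(\bot)$. Finally, $\gamma^{(q)}(\bot)$ is the value of the unrolled term at stage $n$. ∎

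Unrolling removes the hint $h_y$ but may multiply the height by $q$. Doing so for each variable gives the familiar exponential bound. Pruning, which is valid because of truncation, lets us do better. After unrolling, we prune the $q$ copies differently, so that the path from one copy to the next is short. The height then grows by an additive term.

### 3.2 Profiles

We record for each hint how deep in a term it may occur.

**Definition 3.3.** A *profile* is a map $\ell:[N]\to\{0,1,\dots,q\}$. We call $\ell(z)$ the *level* of $z$ and of $h_z$. For $i\in[q]$, let
$$k_i(\ell)=|\{z:\ell(z)<i\}|,\qquad \rho_i(\ell)=\sum_{j=1}^{i}k_j(\ell)\,N^{j-1}.$$

Define numbers $\delta_i$ and $\Delta_i$, for $i=1,\dots,q$, by
$$\delta_i=i+\sum_{j<i}(i-j+1)\Delta_j,\qquad \Delta_i=(N+N^2+\dots+N^i)\,\delta_i. \tag{1}$$
Then $\rho_i(\ell)\,\delta_i\le\Delta_i$ for every profile $\ell$.

**Definition 3.4.** A term *fits* $\ell$ if it has no hints of level $0$, each of its hints of level $i\ge1$ has depth at most $\rho_i(\ell)\,\delta_i$, and its height is at most $\rho_q(\ell)\,\delta_q$.

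Suppose that $\ell(y)=0$ and $j\in[q]$. The profile $\ell^{y,j}$ promotes $y$ to level $j$ and clears all lower levels:
$$\ell^{y,j}(z)=\begin{cases} j&\text{if } z=y,\\ \ell(z)&\text{if }\ell(z)\ge j,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.5.** *If $\ell(y)=0$ and $1\le j\le i\le q$, then $\rho_i(\ell^{y,j})\le\rho_i(\ell)-1$.*

*Proof.* We have $k_m(\ell^{y,j})=k_j(\ell)-1\le N-1$ for $m\le j$, and $k_m(\ell^{y,j})=k_m(\ell)$ for $m>j$. Hence
$$\rho_i(\ell)-\rho_i(\ell^{y,j})\ \ge\ N^{j-1}-(N-1)\sum_{m=1}^{j-1}N^{m-1}\ =\ 1. \qquad ∎$$

### 3.3 The Upper Bound

**Proposition 3.6.** *For every profile $\ell$ and every $y\in[N]$, some exact term of sort $y$ fits $\ell$.*

*Proof.* We use induction on $\rho_q(\ell)$. If $\ell(y)\ge1$, take $h_y$. This covers the case $\rho_q(\ell)=0$. Assume now that $\ell(y)=0$, and put
$$d_i=(\rho_i(\ell)-1)\,\delta_i\ \ge 0,\qquad e_i=1+d_1+\dots+d_i,\qquad e_0=1 .$$
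Levels below always refer to $\ell$.

By Lemma 3.5 and the induction hypothesis, for all $j\in[q]$ and $z\in[N]$ there is an exact term $t^j_z$ of sort $z$ that fits $\ell^{y,j}$. By Lemma 3.5 again, it has these properties:

- its height is at most $d_q$;
- each leaf $h_y$ has depth at most $d_j$;
- each other hint has some level $i\ge j$ and depth at most $d_i$.

**Construction.** For $1\le j\le k\le q$ we define terms $s^{j,k}_z$ by downward induction on $j$. Start from $t^j_z$, and replace each hint $h_x$ with $x\ne y$ and level $i<k$ by $s^{i+1,k}_x$. This is well defined because $j<i+1\le k$. All these terms are exact, by substitution. Let
$$g_k=f_y\big(s^{1,k}_1,\dots,s^{1,k}_N\big),\qquad t=g_1[g_2[\cdots g_q[\bot]\cdots]].$$

**Exactness.** The $q$-fold term $g_q[g_q[\cdots g_q[\bot]\cdots]]$ is exact, by unrolling. The construction of $g_k$ is the same as that of $g_q$, except that hints of levels $k,\dots,q-1$ are left in place. Thus $g_k$ arises from $g_q$ by replacing some subterms with hints other than $h_y$. It follows that $t$ arises from the $q$-fold term by pruning, so $t$ is exact.

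**Depths.** A path from the root of $g_k$ to a leaf takes one step and then passes through terms with superscripts $1=j_1<j_2<\dots<j_r\le k$ from the family $t^j_z$. For $m<r$, it leaves the $m$-th of them at a replaced hint of level $j_{m+1}-1$, after at most $d_{j_{m+1}-1}$ steps. These levels are distinct and at most $j_r-1$. So the path enters the last term at depth at most $e_{j_r-1}$. Consequently, in $g_k$:

- each leaf $h_y$ has depth at most $e_{j_r-1}+d_{j_r}\le e_k$;
- each other hint has a level $i\ge k$ and depth at most $e_{k-1}+d_i\le e_i$;
- every leaf has depth at most $e_{k-1}+d_q\le e_q$.

In $t$, every copy of $g_k$ therefore starts at depth at most $e_1+\dots+e_{k-1}$. No hint of level $0$ remains. A hint of level $i$ lies in a copy of some $g_k$ with $k\le i$, so its depth is at most $e_1+\dots+e_i$. Likewise, the height of $t$ is at most $e_1+\dots+e_q$. Using $d_j\le\Delta_j$ and (1), we obtain
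$$e_1+\dots+e_i\ =\ d_i+i+\sum_{j<i}(i-j+1)d_j\ \le\ d_i+\delta_i\ =\ \rho_i(\ell)\,\delta_i .$$
Hence $t$ fits $\ell$. ∎

*Proof of Theorem 1.2.* For $N=1$ the claim follows from $q\le8^{q-1}$, so let $N\ge2$. Apply Proposition 3.6 to the profile that is identically $0$. For each $y$ we get an exact term $t$ of sort $y$, without hints and of height at most $\Delta_q$.

By induction on $D$, a term of sort $y$ without hints and of height at most $D$ has value at most $J^{(D)}_y$ at every stage. Thus
$$J^{(n)}_y=[\![t]\!]_n\sqsubseteq J^{(\Delta_q)}_y\qquad\text{for all } n,$$
and $F$ converges in $\Delta_q$ steps.

It remains to estimate $\Delta_q$. We have $\Delta_1=N$. For $i\ge2$, (1) gives
$$\delta_i=\delta_{i-1}+2\Delta_{i-1}+\Big(1+\sum_{j\le i-2}\Delta_j\Big)\le2\delta_{i-1}+2\Delta_{i-1}\le4\Delta_{i-1}.$$
Since $N+\dots+N^i\le2N^i$, we get $\Delta_i\le8N^i\Delta_{i-1}$. Therefore $\Delta_q\le8^{q-1}N^{q(q+1)/2}$. ∎

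**Corollary 3.7.** *For a c-clone $\mathcal C$ with truncations, the following are equivalent.*

1. *The number of steps needed by systems over $\mathcal C$ is bounded by some function of $N$.*
2. *$\mathcal C$ is $q$-stable for some $q$.*
3. *The number of steps needed by systems over $\mathcal C$ is bounded by a polynomial in $N$.*

*When they hold, every fixed datalog° program over $\mathcal C$ converges in a number of steps polynomial in the size of the active domain.*

*Proof.* Taking $N=1$ shows that (1) implies (2). Theorem 1.2 shows that (2) implies (3), and (3) clearly implies (1). ∎

By Example 2.2, the corollary applies in particular to greatest fixpoints of polynomial systems over any idempotent semiring with a top element, commutative or not.

### 3.4 The Lower Bound

The system below advances by a constant amount in each step. In every one-variable recursion that can be built from it, however, the increments shrink geometrically.

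*Proof of Theorem 1.3.* Let $B=m^q$, and let $L_1,\dots,L_N$ be distinct copies of the chain $0<1<\dots<B$. Define weights by
$$w_N=m,\qquad w_{k-1}=\min\big(B,\ w_k+\lfloor w_k/m\rfloor\big).$$
Then $w_k\le w_{k-1}\le(1+1/m)w_k$. A weight that is at least $m2^j$ grows, within $m$ further steps, to at least $\min(B,m2^{j+1})$. The assumption on $N$ therefore gives $w_0=B$. For every $i$, let
$$f_i(x_1,\dots,x_N)=\min_{S\subseteq[N]}\Big(w_{|S|}+\max_{j\in S}x_j\Big)\ \in L_i,$$
where the empty maximum is $0$. Since $f_i(t,\dots,t)=\min(B,t+m)$, the system needs exactly $B/m=m^{q-1}$ steps.

Let $\mathcal C$ be the c-clone generated by the $f_i$ and by the binary operations $\min$ and $\max$ on each $L_i$. It has truncations. We show that it is $q$-stable. Fix $y$ and elements $a\le a'$ of $L_y$. Define two nondecreasing real functions:
$$\Psi(s)=s+\frac{\max(0,s-a)}{m},\qquad \Psi'(s)=\begin{cases}s&\text{if } s<a,\\ \max(a',\Psi(s))&\text{if } s\ge a.\end{cases}$$

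**Claim.** Every $\gamma:L_y\to L_z$ in $\mathcal C$ satisfies $\gamma(a')\le\Psi(\gamma(a))$ if $z\ne y$, and $\gamma(a')\le\Psi'(\gamma(a))$ if $z=y$.

We use induction on an expression for $\gamma$. The claim holds for constants and for the identity of $L_y$. It is preserved by $\min$ and $\max$, because $\Psi$ and $\Psi'$ are nondecreasing.

Let $\gamma=f_z(\gamma_1,\dots,\gamma_N)$. Choose a set $S$ that attains the minimum at $a$, and put $s=\max_{j\in S}\gamma_j(a)$, so that $\gamma(a)=w_{|S|}+s$. If $s<a$, the induction hypothesis gives $\gamma_j(a')\le\gamma_j(a)$ for all $j\in S$, and hence $\gamma(a')\le\gamma(a)$. If $s\ge a$, we use the set $S\setminus\{y\}$ at $a'$:
$$\gamma(a')\le(1+1/m)\,w_{|S|}+\Psi(s)=\Psi(w_{|S|}+s)=\Psi(\gamma(a)).$$
As $\Psi\le\Psi'$, the claim follows.

Now let $\gamma:L_y\to L_y$ be in $\mathcal C$, and let $a_j=\gamma^{(j)}(0)$. The claim, with $a=a_j$ and $a'=a_{j+1}$, gives
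$$a_{j+2}-a_{j+1}\le(a_{j+1}-a_j)/m .$$
If $a_1=B$, then $\gamma$ is $1$-stable. Otherwise $a_{q+1}-a_q\le a_1/m^q<1$, so $a_{q+1}=a_q$. ∎

## 4 Convergence of Linear Programs

In this section the value spaces are commutative monoids $(M,+,0)$, and iteration starts from $0$. A map is *additive* if it preserves $+$ and $0$. Let $\mathcal A$ be a set of additive maps between the value spaces that contains the identity and zero maps and is closed under sums and composition.

We call $\mathcal A$ *$p$-stable* if every $\varphi:M\to M$ in $\mathcal A$ satisfies $\varphi^{\le p}=\varphi^{\le p+1}$, where powers denote composition. Equivalently, every recursion $x=b+\varphi(x)$ converges in $p+1$ steps. Thus $p$-stability for some $p$ is necessary for a bound that depends only on $N$. It implies $\varphi^{\le k}=\varphi^{\le p}$ for all $k\ge p$.

**Theorem 4.1.** *Let $\mathcal A$ be $p$-stable. Let $A_{ij}:M_j\to M_i$ be in $\mathcal A$, and let $b_i\in M_i$. Then the system*
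$$x_i=b_i+\sum_{j=1}^N A_{ij}(x_j),\qquad i\in[N],$$
*converges in at most $2^{2p+1}N$ steps.*

The iterates are sums over walks. If a walk returns to a vertex many times, stability lets us replace it by walks that use at most $p$ of these returns. The difficulty, pointed out in [4, Sec. 4], is that a replacement may repeat a long return and so be longer than the original walk. We show that it nevertheless has a shorter description.

### 4.1 Word Chains

We write walks as words over $[N]$. A *word chain* [3], or straight-line program, is a sequence of steps $X=YZ$, each of which concatenates two available words. The available words are the empty word, the letters and the results of earlier steps. Let $c(w)$ be the least number of steps that make $w$ available.

A word $w$ that contains the letter $v$ has a unique factorization
$$w=\operatorname{head}(w)\,g_1\cdots g_k\,\operatorname{tail}(w) \tag{2}$$
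in which the head contains no $v$, while each $g_j$ and the tail begin with $v$ and contain no other $v$. We call the $g_j$ the *returns* of $w$.

**Lemma 4.2.** *Suppose that $v$ occurs more than $2^{2p+1}$ times in $w$. Let $w'=\operatorname{head}(w)\,g_{j_1}\cdots g_{j_m}\operatorname{tail}(w)$, where $0\le m\le p$ and the indices $j_1,\dots,j_m\in[k]$ are arbitrary. Then $c(w')<c(w)$.*

*Proof.* Take a shortest chain for $w$. Call a step $X=YZ$ *splitting* if both $Y$ and $Z$ contain $v$, and let $s$ be the number of such steps. The largest number of occurrences of $v$ in an available word is initially $1$. It at most doubles at a splitting step and does not grow at any other step. Hence $s\ge2p+2$.

We build a new chain that makes $X$ available for each old result $X$ without $v$, and makes $\operatorname{head}(X)$ and $\operatorname{tail}(X)$ available for each old result with $v$. The letter $v$ has an empty head and is its own tail. An old step $X=YZ$ is treated as follows.

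- If neither factor contains $v$, keep the step.
- If only $Y$ does, then $\operatorname{head}(X)=\operatorname{head}(Y)$, and one step forms $\operatorname{tail}(X)=\operatorname{tail}(Y)\,Z$.
- If only $Z$ does, then $\operatorname{tail}(X)=\operatorname{tail}(Z)$, and one step forms $\operatorname{head}(X)=Y\operatorname{head}(Z)$.
- If both do, then $\operatorname{head}(X)=\operatorname{head}(Y)$ and $\operatorname{tail}(X)=\operatorname{tail}(Z)$, so no step is needed.

The new chain has $c(w)-s$ steps.

The returns of $X=YZ$ are those of $Y$, those of $Z$ and, if the step is splitting, the word $\operatorname{tail}(Y)\operatorname{head}(Z)$. Thus any return of $w$ can be formed in one further step. We form the $m$ returns used in $w'$, and then assemble $w'$ in $m+1$ steps. In total, $c(w')\le c(w)-s+2p+1<c(w)$. ∎

### 4.2 The Upper Bound

*Proof of Theorem 4.1.* We need a standard consequence of stability ([1, Prop. 5.2], [4, Lemma 3.1]):
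$$s+a+b=s\quad\Longrightarrow\quad s+a=s. \tag{3}$$
Indeed, stability of the identity map gives $(p+1)a=(p+2)a$. Hence
$$s=s+(p+1)(a+b)=s+(p+1)(a+b)+a=s+a.$$

For a nonempty word $w=i_1\cdots i_n$, let $A_w=A_{i_1i_2}\circ\dots\circ A_{i_{n-1}i_n}$, which is the identity if $n=1$. Let $\operatorname{val}(w)=A_w(b_{i_n})$. By additivity, the $i$-th component of the $t$-th iterate is the sum of $\operatorname{val}(w)$ over the words of length at most $t$ that begin with $i$.

Call a word *light* if no letter occurs in it more than $2^{2p+1}$ times, and *heavy* otherwise. Fix $i$, and let $s$ be the sum of the values of the light words that begin with $i$. Light words have length at most $2^{2p+1}N$. It therefore suffices to prove that $s+\operatorname{val}(w)=s$ for every heavy word $w$ that begins with $i$. We use induction on $c(w)$.

Choose a letter $v$ that occurs in $w$ more than $2^{2p+1}$ times, and write $w=u\,g_1\cdots g_k\,z$ as in (2). Then $k>p$. Let $G$ be the set of distinct returns of $w$, and let $\varphi=\sum_{g\in G}A_{gv}$. This is a map $M_v\to M_v$ in $\mathcal A$.

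Let $\mathcal R$ be the set of words $u\,g'_1\cdots g'_m\,z$ with $m\le p$ and all $g'_j\in G$. They all begin with $i$. Distinct sequences of returns give distinct words, because (2) is unique. Hence
$$r:=\sum_{w'\in\mathcal R}\operatorname{val}(w')=A_{uv}\big(\varphi^{\le p}(\operatorname{val}(z))\big)=A_{uv}\big(\varphi^{\le k}(\operatorname{val}(z))\big).$$
Expanding the last expression shows that $r=r+\operatorname{val}(w)+r'$ for some $r'$.

The values of the light words in $\mathcal R$ are distinct summands of $s$. By Lemma 4.2 and the induction hypothesis, the values of the heavy words in $\mathcal R$ can be added to $s$ without changing it. Thus $s=s'+r$ for some $s'$. It follows that $s=s+\operatorname{val}(w)+r'$, and (3) gives $s+\operatorname{val}(w)=s$. ∎

*Proof of Theorem 1.4(1).* Let $\mathcal A$ consist of the left multiplications $x\mapsto ax$ of the semiring. The $t$-th iterate of $x=Ax+b$ is $A^{\le t-1}b$. Apply Theorem 4.1 with $b$ ranging over the unit vectors. ∎

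### 4.3 Discussion

Theorem 4.1 covers linear programs with additive interpreted functions. It also covers rules in which the IDB atom has non-commuting factors on both sides. In that case, stability must be assumed for the maps $x\mapsto\sum_j a_jxb_j$.

Since $A^{\le2t-1}=(I+A^t)A^{\le t-1}$, the closure of a matrix over any $p$-stable semiring can be computed with $O(p+\log N)$ matrix products.

The bounds $2^{2p+1}N$ and $\sum_{i=1}^N(p+1)^i$, the latter from [1, Theorem 3.4], are each essentially optimal in one regime. For fixed $p$, the first has the right order in $N$, as a directed path shows. For fixed $N$, the second has the right degree in $p$, by Theorem 1.4(2).

## 5 Related Work

The closest work is on commutative $p$-stable semirings. Following [1], Im et al. proved a bound of $O((p+1)N^3)$ for linear programs [7] and a polynomial bound for general programs [8]. Frisk et al. [4] improved these to $(2p+1)N$ and $(2p+2)N$. On commutative semirings their bounds are better than ours. The absorption argument in Sec. 4.2 follows their replacement process. What is new there is the use of word chains to make the process terminate without reordering edges. Tracking prefixes and suffixes through a straight-line program is a standard device for compressed strings [12].

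Solving a system one variable at a time goes back to Bekić [2]. Ghilardi, Gouveia and Santocanale [5] derive iteration bounds from such fixpoint identities, and study them for Heyting algebras. The formulation through c-clones is from [1, Theorem 3.4].

That theorem also asserts that its exponential bound is tight. The example given in Appendix A of the arXiv version, however, does not satisfy the stability hypothesis. For $n=2$, its c-clone contains $x\mapsto f_2(f_1(0,x),x)=\min(x+1,p^2)$, which is not $p$-stable when $p\ge2$. The upper bound is unaffected, but we regard its tightness for fixed $p$ and growing $n$ as open.

Linear systems over semirings form the classical algebraic path problem [6, 11]. Related boundedness conditions on transfer functions were studied in data flow analysis by Kam and Ullman [9] and Tarjan [15]. Knuth [10] solved systems of monotone functions that go beyond semirings, under the condition that each function dominates its arguments. Ross and Sagiv [14] and the Flix language [13] interpret recursive rules over lattices with monotone functions, which is the setting of Theorem 1.2.

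## 6 Conclusions

In a language with truncations, a uniform bound on one-variable recursions implies polynomial convergence, whatever its other monotone operations are. In a linear language with additive operations, it implies linear convergence. These results answer the question of [1] on multiple value spaces and interpreted value functions for those two classes of languages.

The main remaining question is whether Theorem 1.2 holds without truncations. We use them only to justify pruning. In particular, we do not settle least fixpoints of nonlinear programs over general non-commutative semirings.

Two quantitative gaps also remain. The optimal exponent in Theorem 1.2 lies between $q-1$ and $q(q+1)/2$. The optimal coefficient of $N$ in Theorem 1.4 is superpolynomial and at most exponential in $p$.

## Appendix A: Lower Bound for Theorem 1.4

Fix $N,r\ge2$. Put $\Sigma=[N]$, $R=2^r$ and $c_n=(15N^3r^2)^n$. We construct a $p$-stable semiring, for $p=c_NR$, and an $N\times N$ matrix over it of stability index at least $R^N/2$.

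For fixed $N$ and an arbitrary large $p$, take the largest $r$ with $c_N2^r\le p$. Then $R=p^{1-o(1)}$. A semiring that is stable for a smaller parameter is also $p$-stable, so Theorem 1.4(2) follows.

**A family of languages.** Let $G_h=\Sigma^*$ for $h<0$, let $G_0=\Sigma^+$, and for $h\ge1$ let
$$G_h=G_{h-1}\,H_{1,h-r}\cdots H_{N,h-r}\,G_{h-1}. \tag{4}$$
Here $H_{y,i}$ is the set of words having a factor that lies in $G_i$ and avoids the letter $y$. We call such a factor a *witness*.

These languages are regular and closed under adding letters at either end. They decrease as the index grows. For $h\ge0$, every word in $G_h$ has length at least $2^h$. Also, $G_{kr-1}$ contains a word over any given set of $k$ letters. For $k=0$ this is the empty word. For $k\ge1$, apply (4) repeatedly, with witnesses over $k-1$ of the letters. In particular, $G_{Nr-1}$ is nonempty.

For a set $W$ of words, $W^{\le m}$ denotes the set of products of at most $m$ of its members.

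**Lemma A.1.** *Let $0\le n\le N$ and $h<nr$. Let $W$ be a finite set of words that all begin with the same letter $v$.*

(a) *For all words $u,u'$, if $uW^*u'$ meets $G_h$, then so does $uW^{\le c_nR}u'$.*

(b) *If $W^*$ meets $G_h$ and $0\le t\le r$, then $W^{\le c_n2^t}$ meets $G_{h-r+t}$.*

*Proof.* We use induction on $n$. Both parts are trivial for $h<0$, which covers $n=0$. Let $h\ge0$ and $c=c_{n-1}$. Let $W_y$ be the set of words in $W$ that avoid $y$.

*Part (b).* We first show that, for every $y$ and $0\le t\le r$,
$$W^{\le4c2^t}\ \text{meets}\ H_{y,h-2r+t}. \tag{5}$$
Some word of $W^*$ has a witness for $H_{y,h-r}$. If the witness lies within one member of $W$, then (5) holds. Otherwise it has the form $azb$, where $z\in W_y^*$, $a$ is a suffix of a member of $W$, and $b$ is a prefix of one.

If $t\ge r-1$, apply the induction hypothesis (a) to $W_y$. It replaces $z$ by a product of at most $cR$ words, and $cR+2\le4c2^t$.

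If $t\le r-2$, note that one of $a,z,b$ lies in $G_{h-r-2}$. This is trivial if $h-r<2$. Otherwise $azb$ has four disjoint factors in $G_{h-r-2}$, and the two boundaries cut at most two of them. If $a$ or $b$ lies in $G_{h-r-2}$, one member of $W$ suffices for (5). If $z$ does, apply the induction hypothesis (b) to $W_y$, with $h-r-2$ and $t+2$. This proves (5).

Let $m_t$ be the least number of members of $W$ whose product lies in $G_{h-r+t}$. A witness for $H_{v,h-r}$ lies within one member of $W$, because each member begins with $v$. Hence $m_0\le1$. Also $m_t\le1$ whenever $h-r+t\le0$. For the other $t\ge1$, (4) and (5) give $m_t\le2m_{t-1}+4Nc2^t$. Therefore
$$m_t\le(1+4Nct)\,2^t\le5Nrc\,2^t, \tag{6}$$
which proves (b).

*Part (a).* Let $uzu'\in G_h$ with $z\in W^*$. We may assume that $z$ is nonempty, and we fix a factorization of $z$ into members of $W$.

Start with the whole word as one $G_h$-factor. Whenever a $G_i$-factor with $i\ge1$ has an end of $z$ in its interior, expand it by (4). At most two factors are expanded for each $i$. So we finish with at most $1+2h(N+1)\le3N^2r$ factors.

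Mark a witness in each $H$-factor, one letter in each $G_0$-factor, and the whole of each other $G$-factor. Empty witnesses may be ignored. Any word that has disjoint factors of the same kinds, in the same order, belongs to $G_h$. For each marked factor that overlaps $z$, we form a product of members of $W$.

- A marked word that is required only to be in $G_i$ lies inside $z$. By (6), applied to $i$ with $t=r$, some product of at most $5NrcR$ members of $W$ lies in $G_i$. We take this product.
- A witness for $H_{y,i}$ has $i\le h-r$. Take the consecutive members of $W$ that it overlaps. At most two are partly covered, and those fully covered belong to $W_y$. By the induction hypothesis (a), the latter can be replaced by at most $cR$ members of $W_y$ so that the factor remains a witness. This gives a product of at most $cR+2$ members.

Let $z'$ be the concatenation of these products, in order. A witness that extends into $u$ is the first in this order, and one that extends into $u'$ is the last, so they remain contiguous. Hence $uz'u'\in G_h$. The word $z'$ is a product of at most $3N^2r\cdot5NrcR=c_nR$ members of $W$. ∎

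**The semiring.** Let $E=[N]\times[N]$ and $h=Nr-1$. A word over $E$ is a *path* if each edge ends where the next one starts. Its *trace* is the sequence of the sources of its edges. Let $K\subseteq E^*$ consist of all non-paths and of the paths whose trace is in $G_h$.

Identify finite sets $X,Y\subseteq E^*$ when, for all words $u,u'$, the set $uXu'$ meets $K$ exactly when $uYu'$ does. This is a congruence for union and concatenation. The quotient $S$ is an idempotent semiring, and it is finite because $K$ is regular.

To see that $S$ is $p$-stable, suppose that $uX^*u'$ meets $K$. We must show that $uX^{\le p}u'$ does too. We may remove the empty word from $X$ and assume that $X$ is nonempty. If $uX^{\le2}u'$ contains a non-path, we are done. Otherwise all members of $X$ are closed paths at one vertex $v$, and all words in $uX^*u'$ are paths. Lemma A.1(a), applied to the traces with $n=N$, then gives the claim.

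Finally, let $A_{ij}$ be the class of $\{(i,j)\}$. The $(i,j)$ entry of $A^{\le t}$ is the class of the set of paths from $i$ to $j$ with at most $t$ edges. For $t<2^h$, none of these sets meets $K$. For large $t$ one of them does, since $G_h$ is nonempty and each of its words is the trace of a path. Thus the stability index of $A$ is at least $2^h=R^N/2$. ∎
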